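# Facets from predecessor-lifted cover inequalities for the precedence-constrained knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park and Park gave a combinatorial procedure that lifts an induced cover inequality of the precedence-constrained knapsack problem on the predecessors of the cover. Their facet conditions concern minimal covers and the polytope restricted to the cover and its predecessors. We remove both restrictions. For every induced cover and every lifting order, we determine in polynomial time the dimension of the face defined in the full polytope. The formula also corrects the original facet conditions. From it we derive a polynomial-time pruning procedure that turns the lifted inequality of any minimal induced cover into a facet of the restricted polytope. We construct a nontrivial facet of the full polytope in polynomial time when each component of the precedence graph fits in the knapsack but their union does not. Deciding whether some lifting order of a given cover yields a facet is NP-complete.

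*Keywords:* Knapsack problem; Precedence constraints; Cover inequality; Lifting; Facet

## 1. Introduction

An instance of the precedence-constrained knapsack problem consists of a set $N=\{1,\dots,n\}$ with a partial order $\preceq$, weights $a_i\in Z_+$, profits $w_i\in Z$ and a capacity $b$. An item may be chosen only together with its predecessors:

$$
\text{(PK)}\qquad \max\Big\{\sum_{i\in N}w_ix_i \;:\; \sum_{i\in N}a_ix_i\le b,\quad x_i\ge x_j \text{ if } i\preceq j,\quad x\in\{0,1\}^N\Big\}.
$$

The problem is strongly NP-hard [7]. We study facets of the convex hull $P$ of its solutions.

Boyd [3] extended cover inequalities to (PK). Park and Park [12] lifted them on the predecessors of the cover by their Procedure A. For a *minimal* induced cover, they stated conditions under which the result defines a facet of the *restricted* polytope, in which all variables outside the cover and its predecessors are zero. Related tree inequalities occur in clustering and graph partitioning [6, 9].

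Van de Leensel, van Hoesel and van de Klundert [10] also gave a combinatorial interpretation of the predecessor coefficients of minimal induced covers. They proved that lifting the remaining variables is strongly NP-hard in general and polynomial for tree knapsacks. Without precedence constraints it is polynomial [14]. Boland et al. [2] obtained facets from cliques, and Espinoza, Goycoolea and Moreno [5] studied separation, strengthening and lifting. For the complexity of recognizing facets of the ordinary knapsack polytope, see [4]. We know of no earlier exact facet criterion for Procedure A on arbitrary induced covers.

Our main result, Theorem 5.2, gives such a criterion for the full polytope $P$. Given any induced cover and any lifting order, we attach one weight comparison to each of the $n$ items. The dimension of the face is the number of successful comparisons minus one, and all comparisons can be made in polynomial time. Dropping minimality matters: one nonminimal cover can yield exponentially many facets that Procedure A does not produce from any minimal cover. The theorem also shows that Theorems 5.2 and 5.3 of [12] need an additional hypothesis, and it gives their correct general form.

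Section 2 fixes notation. Section 3 describes the lifted inequalities within a larger class, and Section 4 introduces the sets whose weights are compared. Section 5 proves the dimension formula. Section 6 treats the choice of lifting order, and Section 7 the pruning procedure. Section 8 constructs facets of $P$ in two situations: when the components of the order fit in the knapsack, and when the remaining lifting coefficients have a bounded sum. Section 9 concludes.

## 2. Notations and definitions

Let $G$ be the precedence graph, with an arc $(i,j)$ whenever $i\prec j$, and let $m$ be its number of arcs. The *components* of $X\subseteq N$ are the connected components of the subgraph induced by $X$, ignoring directions. Their number is $\omega(X)$. We write $a(X)=\sum_{i\in X}a_i$, and similarly for other vectors. The characteristic vector of $X$ is $x^X$.

Put $T(i)=\{j: j\preceq i\}$ and $T(X)=\bigcup_{i\in X}T(i)$. A set $I$ is an *ideal* if $T(I)=I$. It is *feasible* if it is an ideal and $a(I)\le b$. As usual, we assume that every $T(i)$ is feasible.

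For an ideal $T$, let $P(T)$ be the convex hull of the vectors $x^I$ with $I\subseteq T$ feasible. It has dimension $|T|$, and $P=P(N)$. A set $U\subseteq T$ is an *upper set* of $T$ if $T\setminus U$ is an ideal. The polytope

$$O=\{x\in[0,1]^N: x_i\ge x_j\text{ if } i\preceq j\}$$

is the convex hull of the characteristic vectors of all ideals. A facet of $P$ is *nontrivial* if its inequality is not valid for $O$.

Following [12], a set $C$ of pairwise incomparable items is an *induced cover* (IC) if $a(T(C))>b$. It is a *minimal induced cover* (MIC) if, in addition, $T(C\setminus\{c\})$ is feasible for every $c\in C$. Every infeasible ideal equals $T(C)$ for the IC formed by its maximal elements.

The elements of $T(C)\setminus C$ that precede exactly one element of $C$ form $R_1(C)$, and the others form $R_2(C)$. The restricted polytope, called $P(C)$ in [12], is our $P(T(C))$.

## 3. The lifted inequalities

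Fix a nonempty ideal $T$. Let $C$ be its set of maximal elements and $K_1,\dots,K_\omega$ its components. Successors and upper sets are taken within $T$.

**Definition 3.1.** A *lifting order* lists the elements of $T$ so that each comes after all its successors. Let $E(v)$ be the set of elements listed before $v$. Let $d(v)$ be the number of components of $E(v)$ that contain a successor of $v$. Define

$$\pi_v=1-d(v),\qquad g_k(x)=\sum_{v\in K_k}\pi_vx_v .$$

Thus $\pi_v$ is the change in the number of components when $v$ is added to $E(v)$. We have $\pi_v=1$ exactly for $v\in C$, and $\pi_v=0$ for $v\in R_1(C)$. For $v\in R_2(C)$, the aggregation step of Procedure A merges the $d(v)$ components counted above, so its coefficient $\gamma_v$ is $-\pi_v$. Any order allowed in Procedure A becomes a lifting order when $C$ and $R_1(C)$ are listed first. Hence, for an IC $C$, the inequalities of Procedure A are

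$$\sum_{v\in T}\pi_vx_v\le\omega-1. \tag{1}$$

The inequality in the next lemma is the reason for the known validity of (1) [10, 12]. We also need its equality case. For an upper set $U$ containing all successors of $v$, let $d_U(v)$ be the number of components of $U\cap E(v)$ that contain a successor of $v$.

**Lemma 3.1.** *Every upper set $U$ satisfies $\pi(U)\ge\omega(U)$. Equality holds if and only if $d_U(v)=d(v)$ for all $v\in U$.*

**Proof.** Inserting the elements of $U$ in the lifting order gives $\omega(U)=\sum_{v\in U}(1-d_U(v))$. For $v\in U$, all successors of $v$ lie in $U\cap E(v)\subseteq E(v)$. Hence $d_U(v)\ge d(v)$. $\square$

**Definition 3.2.** An upper set $U$ is *tight* if $\pi(U)=1$.

A tight set is nonempty and connected. If an upper set $U$ satisfies $\pi(U)=\omega(U)$, then all its components are tight, because each is a nonempty upper set. This applies to every initial segment of the lifting order. In particular, each $K_k$ is tight.

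The following is a standard uncrossing argument.

**Lemma 3.2.** *If two tight sets meet, their union and intersection are tight.*

**Proof.** Both are nonempty upper sets, and their $\pi$-values sum to $2$. $\square$

We will treat a class larger than (1). As in [12, Section 8], regard each component as a single item. For $J\subseteq\{1,\dots,\omega\}$, put $K_J=\bigcup_{k\in J}K_k$. Suppose that $\alpha_1,\dots,\alpha_\omega>0$ and $\alpha_0$ satisfy

$$\alpha(J)\le\alpha_0\quad\text{whenever } K_J \text{ is feasible}. \tag{2}$$

Let $\mathcal J$ be the family of sets $J$ with $K_J$ feasible and $\alpha(J)=\alpha_0$. Consider

$$\sum_{k=1}^{\omega}\alpha_kg_k(x)\le\alpha_0. \tag{3}$$

Inequality (1) is the case $\alpha_1=\dots=\alpha_\omega=1$, $\alpha_0=\omega-1$.

**Proposition 3.3.** *Under (2), inequality (3) is valid for $P$. A feasible set $I$ satisfies it with equality if and only if $J(I)=\{k:K_k\subseteq I\}$ belongs to $\mathcal J$ and $K_k\setminus I$ is tight for every $k\notin J(I)$.*

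**Proof.** We have $g_k(x^I)=1-\pi(K_k\setminus I)$. This is $1$ for $k\in J(I)$. For other $k$ it is at most $0$, with equality exactly when $K_k\setminus I$ is tight. Since $K_{J(I)}\subseteq I$ is feasible, the assertions follow from (2). $\square$

## 4. Branches

Let $K(v)$ be the component of $E(v)\cup\{v\}$ containing $v$. It is tight, and it consists of $v$ and $d(v)$ components of $E(v)$. Each of these components equals $K(z)$, where $z$ is its last element. We call these elements $z$ the *children* of $v$ and write $p(z)=v$.

The last elements of $K_1,\dots,K_\omega$ are the *roots*. Every other element $z$ has exactly one parent, and $K(z)$ contains a successor of that parent.

**Definition 4.1.** For a nonroot $z$, the *branch* $W(z)$ is the union of all tight sets that meet $K(z)$ and avoid $p(z)$. For a root $z$, put $W(z)=K(z)$.

For a nonroot $z$, the set $K(z)$ is one of the sets in this union. By Lemma 3.2, $W(z)$ is tight. It is therefore the largest tight set that meets $K(z)$ and avoids $p(z)$.

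The following scan computes branches. Its input is a set $D\subseteq T$.

**Procedure B**

(*Initialization*) Set $Y=\emptyset$.

(*Scan*) Visit the elements $v$ in the lifting order. Add $v$ to $Y$ if $v\notin D$, all successors of $v$ belong to $Y$, and $d_Y(v)=d(v)$.

(*Output*) Return the components of $Y$.

**Lemma 4.1.** *Procedure B returns exactly the maximal tight sets disjoint from $D$.*

**Proof.** The final set $Y$ is an upper set that gives equality in Lemma 3.1. Hence its components are tight.

Let $U$ be any tight set disjoint from $D$. We show along the lifting order that $U\subseteq Y$. If $v\in U$ and $U\cap E(v)\subseteq Y$, then all successors of $v$ are in $Y$, and

$$d(v)\le d_Y(v)\le d_U(v)=d(v).$$

So $v$ is added. Since $U$ is connected, it lies in one component of $Y$. $\square$

With a disjoint-set data structure, the scan takes $O((n+m)\log n)$ operations. For $D=\{p(z)\}$, the returned component containing $z$ is $W(z)$.

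**Lemma 4.2.** *Distinct nonroots have distinct branches.*

**Proof.** Suppose $W(z)=W(z')=W$ with $z\ne z'$. Put $v=p(z)$ and $v'=p(z')$. Neither belongs to $W$.

If $v\neq v'$, we may assume that $v$ is listed first. Then $W\cup K(v)$ is tight, meets $K(z')$ and avoids $v'$. It is therefore contained in $W$, contradicting $v\notin W$.

If $v=v'$, then $W\cap K(v)$ is tight and hence connected. But it lies in $K(v)\setminus\{v\}$ and contains two components of that set, namely $K(z)$ and $K(z')$. This is again a contradiction. $\square$

We next choose coordinates adapted to the branches. For $y\in R^T$, put $s_z(y)=\sum_{u\in K(z)}\pi_uy_u$ and

$$
\varphi_z(y)=\begin{cases}s_z(y)&\text{if } z\text{ is a root},\\ s_z(y)-y_{p(z)}&\text{otherwise.}\end{cases}
$$

**Lemma 4.3.** *(a) The linear map $y\mapsto(\varphi_z(y))_{z\in T}$ is invertible.*

*(b) Let $z\in K_k$ be a nonroot, and let $U$ be an upper set with $U\cap K_k$ empty or tight. Then $\varphi_z(x^U)=1$ if $U$ meets $K(z)$ and avoids $p(z)$, and $\varphi_z(x^U)=0$ otherwise. In the first case, $U\cap K_k\subseteq W(z)$.*

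**Proof.** (a) For every $v\in T$,

$$\sum_{z:\,p(z)=v}\varphi_z(y)=s_v(y)-\pi_vy_v-d(v)y_v=s_v(y)-y_v.$$

Suppose that all $\varphi_z(y)$ vanish. Then $s_v(y)=y_v$ for all $v$. Consequently $y_z=0$ at each root and $y_z=y_{p(z)}$ elsewhere, so $y=0$.

(b) If $U$ misses $K(z)$, it misses a successor of $p(z)$, and hence it misses $p(z)$. Then $\varphi_z(x^U)=0$. If $U$ meets $K(z)$, Lemma 3.2 gives $s_z(x^U)=1$, so $\varphi_z(x^U)=1-x^U_{p(z)}$. The last assertion follows from Definition 4.1. $\square$

## 5. Dimension of the face

Consider (3), with $\mathcal J\ne\emptyset$. Let $\delta$ be the dimension of the affine hull of $\{x^J:J\in\mathcal J\}\subseteq R^\omega$.

**Definition 5.1.** A nonroot $z\in K_k$ *passes* for (3) if there is $J\in\mathcal J$ with $k\notin J$ such that

$$K_J\cup\big(K_k\setminus W(z)\big) \tag{4}$$

is feasible. An item $j\in N\setminus T$ *passes* for (3) if there are $J\in\mathcal J$ and tight sets $U_k\subseteq K_k\setminus T(j)$, one for each $k\notin J$, such that

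$$\Big(T\setminus\bigcup_{k\notin J}U_k\Big)\cup T(j) \tag{5}$$

is feasible. An item that does not pass its test *fails*.

**Theorem 5.1.** *Suppose that $\alpha_1,\dots,\alpha_\omega>0$, that (2) holds, and that $\mathcal J\neq\emptyset$. Let $\nu$ be the number of nonroots of $T$ and items of $N\setminus T$ that pass. Then the face $F$ of $P$ defined by (3) has dimension $\delta+\nu$.*

**Proof.** For $x\in R^N$, put $y_v=1-x_v$ for $v\in T$. By Lemma 4.3(a), the functions $\varphi_z(y)$, $z\in T$, and $x_j$, $j\notin T$, form an affine coordinate system on $R^N$.

*Upper bound.* Let $x^I$ be a vertex of $F$. By Proposition 3.3, its vector of root coordinates is $\mathbf 1-x^{J(I)}$, with $J(I)\in\mathcal J$.

Suppose its coordinate $\varphi_z$ is nonzero for a nonroot $z\in K_k$. By Lemma 4.3(b), $k\notin J(I)$ and $K_k\setminus I\subseteq W(z)$. The ideal (4), with $J=J(I)$, is then contained in $I$. So $z$ passes.

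Suppose $j\in I\setminus T$. Take $J=J(I)$ and $U_k=K_k\setminus I$ for $k\notin J$. These sets are tight and avoid $T(j)$, and the ideal (5) is contained in $I$. So $j$ passes.

Thus the coordinate of every failing item vanishes on $F$, and the root coordinates range over an affine space of dimension $\delta$. Hence $\dim F\le\delta+\nu$.

*Lower bound.* By Proposition 3.3, the sets $K_J$ with $J\in\mathcal J$ give points of $F$, as do all feasible sets of the forms (4) and (5). Start with $\delta+1$ affinely independent points of the first kind. All their coordinates other than the root coordinates are zero.

Next take the passing nonroots $z$ in order of nonincreasing $|W(z)|$, and add one feasible set (4) for each. The point added for $z$ has $\varphi_z=1$. Suppose the point added for another nonroot $z'$ also has $\varphi_z\neq0$. Lemma 4.3(b) gives $W(z')\subseteq W(z)$, and by Lemma 4.2 the inclusion is strict. So $z'$ comes after $z$. Thus $\varphi_z$ vanishes on all points preceding that of $z$, and each addition raises the dimension by one.

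Finally take the passing items $j\notin T$, predecessors first, and add one feasible set (5) for each. Outside $T$, this set contains only elements of $T(j)$. It has $x_j=1$, whereas all earlier points have $x_j=0$. Again each addition raises the dimension by one. Hence $\dim F\ge\delta+\nu$. $\square$

Since $\delta\le\omega-1$ and $\nu\le n-\omega$, inequality (3) defines a facet exactly when $\delta=\omega-1$ and no item fails. For covers, the roots can be tested in the same way as the other elements. This gives our main result.

**Theorem 5.2.** *Let $C$ be any induced cover, let $T=T(C)$ and $\lambda=a(T)-b$, and take any lifting order. Say that*

- *an item $z\in T$ passes if $a(W(z))\ge\lambda$;*
- *an item $j\in N\setminus T$ passes if some tight set $U$ disjoint from $T(j)$ satisfies $a(U)\ge\lambda+a(T(j)\setminus T)$.*

*Then the face of $P$ defined by (1) has dimension*

$$|\{i\in N: i\text{ passes}\}|-1 .$$

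*In particular, (1) defines a facet of $P$ if and only if all items pass, and a facet of $P(T)$ if and only if all items of $T$ pass. The dimension can be computed in $O(n(n+m)\log n)$ arithmetic operations.*

**Proof.** Here $\mathcal J$ consists of the sets $\{1,\dots,\omega\}\setminus\{k\}$ for which the root of $K_k$ passes. Every tight set lies in one $K_k$. So if no root passes, then no item passes, and the face is empty by Proposition 3.3.

Otherwise $\delta+1$ is the number of passing roots. The sets (4) and (5) become $T\setminus W(z)$ and $(T\setminus U)\cup T(j)$. Feasibility of either implies feasibility of $T\setminus K_k$, where $K_k$ contains the removed tight set. Thus the condition $J\in\mathcal J$ is automatic, and Definition 5.1 reduces to the stated comparisons. Theorem 5.1 gives the formula. For $P(T)$, apply it to the instance restricted to $T$.

Each test needs at most one run of Procedure B, with $D=\{p(z)\}$ or $D=T(j)\cap T$. $\square$

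To compare this with [12], put $Q_c=T(C)\setminus T(C\setminus\{c\})$ for $c\in C$. These upper sets are pairwise disjoint. Each consists of $c$ and elements of $R_1(C)$, so it is tight.

**Corollary 5.3.** *Let $C$ be an MIC and $T=T(C)$. Then (1) defines a facet of $P(T)$ if and only if every $z$ with $p(z)\in R_1(C)$ passes. If no element of $R_2(C)$ precedes an element of $R_1(C)$, this is equivalent to*

$$a(T\setminus K_k)+a(T(v))\le b\qquad\text{for all } k \text{ and all } v\in R_1(C)\cap K_k. \tag{6}$$

**Proof.** Suppose that $z$ is a root or $p(z)\in R_2(C)$. Choose $c\in C\cap K(z)$. Then $Q_c\subseteq W(z)$, so $z$ passes by minimality of $C$. This proves the first assertion.

Each $v\in R_1(C)\cap K_k$ has exactly one child $z$. Under the additional hypothesis, $T(v)\subseteq R_1(C)$, so $K_k\setminus T(v)$ is tight. It meets $K(z)$ and is the largest upper set in $K_k$ avoiding $v$. Hence it equals $W(z)$, and the test for $z$ is (6). $\square$

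Condition (6) is automatic when $\omega=1$. The second assertion of the corollary is thus Theorems 5.2 and 5.3 of [12], which are stated there without the additional hypothesis. The hypothesis cannot be omitted.

For example, take four items with $1\prec2\prec3$ and $1\prec4$, weights $a=(1,2,1,3)$ and $b=5$. Then $C=\{3,4\}$ is an MIC with $\omega=1$, and (1) reads $x_3+x_4-x_1\le0$. Item $3$ fails, since $W(3)=\{3\}$ and $\lambda=2$. Indeed, the inequality is the sum of the valid inequalities $x_2+x_4-x_1\le0$ and $x_3-x_2\le0$. The proof in [12] uses $T(2)$ as an equality solution, which it is not. Adding an isolated item of weight $2$ to the cover and setting $b=7$ gives a counterexample with $\omega=2$.

## 6. Choice of lifting order

For a fixed cover, a greedy order maximizes the violation of (1) at a given fractional solution [12, Theorem 6.5]. Finding an order that gives a facet is harder.

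**Theorem 6.1.** *Given an instance and an IC $C$, it is NP-complete to decide whether (1) defines a facet of $P$ for some lifting order. This holds even when $T(C)=N$, $b=1$ and only two weights are nonzero.*

**Proof.** Membership in NP follows from Theorem 5.2. Let $H=(V,E)$ be a connected graph with distinct vertices $s,t$. We reduce from the problem of deciding whether $H$ has a Hamiltonian $s$–$t$ path [7].

Put $N=V\cup E$, and let each edge precede its two ends. Set $a_s=a_t=b=1$, give all other items weight zero, and take $C=V$. Then $\lambda=1$.

For any lifting order, the edges $e$ with $d(e)=2$ form a spanning tree $S$, and every spanning tree arises in this way. Inequality (1) becomes

$$\sum_{v\in V}x_v-\sum_{e\in S}x_e\le0. \tag{7}$$

An upper set $U$ is tight exactly when $(U\cap V,U\cap S)$ is a tree.

The root passes. If $p(z)=e\notin S$, then $W(z)=N\setminus\{e\}$, and $z$ passes. If $e\in S$, the branches of its two children have as vertex sets the two sides of $S\setminus\{e\}$. Both children pass exactly when $e$ separates $s$ from $t$ in $S$. Thus all items pass if and only if $S$ is a Hamiltonian $s$–$t$ path. $\square$

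For example, let $H$ be the complete graph on $h\ge3$ vertices with the edge $st$ removed. The single cover $V$ gives $(h-2)!$ facets (7) of $P$. The only MIC is $\{s,t\}$, for which Procedure A returns the knapsack constraint $x_s+x_t\le1$. The point $(\frac12,\dots,\frac12)$ satisfies the linear relaxation and violates every one of these facets.

## 7. Pruning procedure

A failed test in $T$ indicates how to strengthen the inequality.

**Lemma 7.1.** *Let $z\in K_k$ be a nonroot, and put $W=W(z)$, $v=p(z)$ and $K'=K_k\setminus W$. Then $K'$ is a nonempty connected ideal. The lifting order restricted to $K'$ has coefficients*

$$\pi'_v=\pi_v+1,\qquad \pi'_u=\pi_u\quad(u\in K'\setminus\{v\}).$$

*Moreover, $\sum_{u\in K'}\pi'_ux_u\ge g_k(x)$ for all $x\in O$.*

**Proof.** The set $K'$ is an ideal containing $v$. Define $\pi'$ by the displayed formulas. If $U$ is a nonempty upper set of $K'$, then $U\cup W$ is an upper set of $T$, and

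$$\pi'(U)=\pi(U\cup W)-1+x^U_v .$$

If $v\in U$, this is at least $1$. If $v\notin U$, maximality of $W$ shows that $U\cup W$ is not tight, so again $\pi'(U)\ge1$. Summing over components gives $\pi'(U)\ge\omega(U)$.

Now let $V$ be an initial segment of the order on $K_k$, and let $q$ of its components be disjoint from $W$. All components of $V$ are tight, and those meeting $W$ do so in a tight set. Hence

$$\pi'(V\setminus W)=q+x^V_v .$$

The $q$ components remain components of $V\setminus W$. If $v\in V$, then the component of $V$ containing $v$ contains $K(z)\subseteq W$, so $v$ lies in a further component of $V\setminus W$. Therefore $\omega(V\setminus W)\ge\pi'(V\setminus W)$, and equality holds.

Thus $\pi'$ records the changes in the number of components along the restricted order, as claimed. Taking $V=K_k$ shows that $K'$ is connected.

Finally, let $I$ be an ideal and $U=K_k\setminus I$. Then

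$$\sum_{u\in K'}\pi'_ux^I_u-g_k(x^I)=\pi(U\cap W)-x^U_v .$$

This is nonnegative by Lemma 3.1, because $v\in U$ forces $U$ to meet $K(z)\subseteq W$. The inequality extends to $O$ by convexity. $\square$

**Procedure C**

(*Initialization*) Take an IC $C$, the ideal $T=T(C)$ and a lifting order.

(*Pruning*) While some $z\in T$ fails the test of Theorem 5.2, replace $T$ by $T\setminus W(z)$ and restrict the order. Recompute the coefficients, the branches and $\lambda$.

(*Output*) Return the final ideal $T^*$ and its inequality (1).

**Theorem 7.2.** *For any IC $C$ and any lifting order, Procedure C runs in polynomial time and has the following properties.*

*(a) At every point of $O$, the violation of the returned inequality is at least that of the initial one.*

*(b) The returned inequality is valid for $P$ and defines a facet of $P(T^*)$.*

*(c) If $C$ is an MIC, it also defines a facet of $P(T(C))$.*

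**Proof.** Failure of $z$ means that $T\setminus W(z)$ is infeasible. So every step gives a smaller infeasible ideal, and there are at most $n$ steps. Deleting the branch of a nonroot does not decrease the violation, by Lemma 7.1. Deleting a whole component $K_k$ increases it by $1-g_k(x)$, which is nonnegative on $O$ by Lemma 3.1. This proves (a), and Theorem 5.2 gives (b).

For (c), keep the sets $Q_c$ of the initial cover, and put $Q'_c=Q_c\cap T$ for the current ideal $T$. The ideal $T\setminus Q'_c\subseteq T(C\setminus\{c\})$ is feasible. We claim that, throughout the procedure, every $Q'_c$ is tight and every maximal element of $T$ lies in some $Q'_c$. This holds initially.

Assume it holds before a step. Each component of $T$ then contains some $Q'_c$, so all roots pass. Let $z$ be the failing nonroot, with $W=W(z)$ and $v=p(z)$. If $W$ met a set $Q'_c$ not containing $v$, then Lemma 3.2 and maximality of $W$ would give $Q'_c\subseteq W$, and $z$ would pass. On the other hand, $W$ contains a maximal element of $T$. Hence $W$ meets exactly one $Q'_c$, and this set contains $v$. By Lemmas 3.2 and 7.1,

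$$\pi'(Q'_c\setminus W)=\pi(Q'_c)-\pi(Q'_c\cap W)+1=1.$$

The other sets and their coefficients are unchanged. The maximal elements are those with coefficient $1$, so only $v$ can become maximal. The claim follows.

At termination all items of $T^*$ pass. Let $j\in T(C)\setminus T^*$, and choose $c_0\in C$ with $j\preceq c_0$. Since $T(c_0)$ is feasible, there is $c\in C\setminus\{c_0\}$. The tight set $Q'_c$ avoids $T(j)$, and

$$(T^*\setminus Q'_c)\cup T(j)\subseteq T(C\setminus\{c\})$$

is feasible. So $j$ passes. Apply Theorem 5.2 to the instance restricted to $T(C)$. $\square$

Part (c) needs no condition such as (6). In the four-item example of Section 5, the procedure returns the facet $x_2+x_4-x_1\le0$.

## 8. Facets of the full polytope

We first show that, in one class of instances, pruning makes further lifting unnecessary. The order within each component is arbitrary.

**Theorem 8.1.** *Suppose that $a(N)>b$ and that each component $N_1,\dots,N_q$ of $N$ is feasible. Let*

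$$Z=\operatorname{conv}\Big\{\xi\in\{0,1\}^q:\sum_{k=1}^q a(N_k)\xi_k\le b\Big\}.$$

*Given any facet of $Z$ of the form $\sum_{k\in L}\xi_k\le r$ with $1\le r<|L|$, one can find in polynomial time nonempty connected ideals $K_k\subseteq N_k$, $k\in L$, and a lifting order such that*

$$\sum_{k\in L}g_k(x)\le r \tag{8}$$

*defines a nontrivial facet of $P$. A facet of $Z$ of the required form always exists and can be found in polynomial time.*

**Proof.** Start with $K_k=N_k$ for $k\in L$, with $T=K_L$, and with any lifting order. Condition (2) says that no $r+1$ of the sets $K_k$ fit together. While a nonroot $z\in K_k$ fails for (8), replace $K_k$ by $K_k\setminus W(z)$. The test asks whether $K_k\setminus W(z)$ fits together with the $r$ lightest other components of $T$. Failure therefore implies that (2) still holds after the deletion. By Lemma 7.1, each $K_k$ remains a nonempty connected ideal. After at most $n$ steps, all nonroots pass.

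Let $\mathcal M$ be the family of index sets of the vertices of the given facet of $Z$. For $M\in\mathcal M$ we have $M\cap L\in\mathcal J$, since the components have only shrunk. The projection of the facet on the coordinates in $L$ has dimension at least $(q-1)-(q-|L|)$. Hence $\delta=|L|-1$.

Let $j\in N_k\setminus T$, where $k$ may or may not belong to $L$. The facet is not contained in the hyperplane $\xi_k=0$, so some $M\in\mathcal M$ contains $k$. Take $J=M\cap L$ and $U_l=K_l$ for $l\in L\setminus J$. These tight sets avoid $T(j)\subseteq N_k$. The ideal (5) lies in the feasible set $\bigcup_{l\in M}N_l$, so $j$ passes. By Theorem 5.1, (8) defines a facet of $P$. It is nontrivial because $x^N$ violates it.

For existence, we use a special case of the classical facets with 0–1 coefficients [1, 8, 13]. Sort the numbers $u_k=a(N_k)$ in nonincreasing order. Let $r$ be largest with $u_1+\dots+u_r\le b$, so that $1\le r<q$. Let $t\in\{r+1,\dots,q\}$ be largest with $u_{t-r}+\dots+u_t>b$. Then $\xi_1+\dots+\xi_t\le r$ is valid for $Z$. All $r$-subsets of $\{1,\dots,t\}$ fit, and so does $\{t-r+1,\dots,t\}\cup\{k\}$ for each $k>t$. These sets provide $q$ affinely independent equality solutions. $\square$

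Problem (PK) remains strongly NP-hard on this class. Given any instance with $a(N)>b$, add an isolated item of weight $a(N)-b$ and large profit, and raise the capacity to the original value of $a(N)$.

The components may also be joined through a small set of predecessors.

**Corollary 8.2.** *Suppose that $a(N)>b$, and let $B$ be a given feasible set such that $B\cup N'$ is feasible for every component $N'$ of $N\setminus B$. Then a nontrivial facet of $P$ can be found in time $2^{|B|}$ times a polynomial in the input size.*

**Proof.** Fix the variables of $B$ at $1$, and apply Theorem 8.1 to $N\setminus B$ with capacity $b-a(B)$. Then release the variables of $B$ one at a time, successors first.

Let $B_0$ be the ideal still fixed, $h(x)\le h_0$ the current inequality, and $v$ a maximal element of $B_0$. Put

$$\eta=\max\{h(x^I): I\text{ feasible},\ B_0\setminus\{v\}\subseteq I,\ v\notin I\}.$$

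The maximum exists, since $B_0\setminus\{v\}$ is feasible. Sequential lifting [11] gives the inequality $h(x)+(\eta-h_0)x_v\le\eta$ and raises the dimension of the face by one. At the end we have a facet of $P$ whose inequality is violated by $x^N$.

To compute $\eta$, enumerate the possible ideals $B'=I\cap B$. We have $g_k(x^I)=1$ if $K_k\subseteq I$, and $g_k(x^I)\le0$ otherwise, with value $0$ if $K_k\cap I=\emptyset$. So it is optimal to add to $B'$ as many whole sets $K_k$ as fit. We take them lightest first, among those whose predecessors in $B$ all lie in $B'$. The sum of the absolute values of the coefficients and the right-hand side at most triples in each step, so all numbers have polynomial length. $\square$

For an arbitrary order, Procedure C supplies a facet of $P(T^*)$, and the other variables can then be lifted. This is strongly NP-hard in general [10], but it is polynomial when their coefficients have a bounded sum.

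**Theorem 8.3.** *Let $C$ be an IC for which (1) defines a facet of $P(T)$, where $T=T(C)$. Lift the variables of $N\setminus T$ exactly, in any sequence in which predecessors come first, and let $A$ be the sum of their coefficients. The resulting facet of $P$ can be computed in time $(2|C|+2)^A$ times a polynomial in the input size, without knowing $A$ in advance.*

**Proof.** We first express $\pi$ through an assignment, similar to the transportation argument in [12, Section 5]. Choose one element $c_k\in C\cap K_k$ for each $k$. For nonempty $X\subseteq K_k\setminus C$, apply Lemma 3.1 to the upper set generated by $X$. It shows that $-\pi(X)$ is less than the number of elements of $C$ above $X$. Also $-\pi(K_k\setminus C)=|C\cap K_k|-1$. By Hall's theorem, there is a map $\mu$ on $C\setminus\{c_1,\dots,c_\omega\}$, with $\mu(c)\prec c$, that takes each value $v\in T\setminus C$ exactly $-\pi_v$ times. For every upper set $U$, it follows that $\pi(U)=|X(U)|$, where

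$$X(U)=\{c\in C\cap U:\ \mu(c)\text{ is undefined or lies outside } U\}.$$

Given $X\subseteq C$ and $D\subseteq T$, there is a largest upper set $U$ that avoids $D$ and satisfies $X(U)\subseteq X$. To find it, start with $T\setminus D$. Repeatedly delete any element with a missing successor, and any $c\in C\setminus X$ for which $\mu(c)$ is undefined or missing. By enumerating at most $(|C|+1)^s$ sets $X$, we can thus find a heaviest upper set $U$ that avoids $D$ and has $\pi(U)\le s$.

Let $M$ be the set of items already lifted, with coefficients $\beta_i$, and let $j$ be next. Its exact coefficient is

$$\beta_j=\min\{\pi(T\setminus I)-1-\beta(I\cap M):\ I\text{ feasible},\ j\in I\subseteq T\cup M\cup\{j\}\}.$$

The set $T(j)$ is a candidate. For every candidate $I$, the set $I\setminus\{j\}$ is feasible and satisfies the current inequality. So, by induction, $\beta_j$ is a nonnegative integer.

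For an integer $\ell\ge0$, we have $\beta_j\le\ell$ if and only if there are $Y\subseteq\{i\in M:\beta_i>0\}$ and an upper set $U$ disjoint from $T(Y\cup\{j\})$ such that

$$\pi(U)\le\ell+1+\beta(Y)\quad\text{and}\quad(T\setminus U)\cup T(Y\cup\{j\})\text{ is feasible}.$$

For necessity, take a minimizer $I$, with $U=T\setminus I$ and $Y=\{i\in I\cap M:\beta_i>0\}$. For sufficiency, use the displayed feasible set as $I$.

For fixed $Y$, it suffices to test a heaviest such $U$. Try $\ell=0,1,\dots$ until the test succeeds. There are at most $2^A$ sets $Y$, and always $\ell+1+\beta(Y)\le A+1$. This gives the time bound. Each exact lifting step raises the dimension of the face by one [11], so the final inequality defines a facet of $P$. $\square$

## 9. Concluding remarks

The face defined by a predecessor-lifted cover inequality is governed by one test per item. This holds for every induced cover and in the full polytope. A failed test inside the ideal of the cover identifies a branch whose deletion strengthens the inequality.

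When the tests are stated in terms of feasibility, the proofs of Theorems 5.1, 5.2 and 7.2 use only two facts: each $T(i)$ is feasible, and an ideal contained in a feasible set is feasible. The dimension formulas and the pruning procedure therefore also apply to several knapsack constraints with nonnegative weights.

We do not know whether a nontrivial facet of $P$ can be constructed in polynomial time for every instance with $a(N)>b$. Theorem 8.1 leaves open the instances in which some component exceeds the capacity.
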